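# One Majority Rule Is Universally Consistent Wherever Any Monotone Distance-Weighted Rule Is

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider nearest neighbor rules in separable metric spaces whose weights are nonnegative and do not increase with distance. A single majority rule, with $k$ chosen from unlabeled patterns, has the following property for every pattern distribution: if each labeling can be learned by some weighted rule, then this rule learns them all. This happens exactly when every Borel set has upper density one at almost all of its points. For an arbitrary pattern distribution, we find the exact minimax limiting excess error of the weighted rules that satisfy analogs of $k\to\infty$ and $k/n\to0$. A majority rule attains it, with one tuning sequence depending on that distribution. The complete separable spaces admitting a universally consistent weighted rule are characterized by a covering property, and they include all those of finite Hausdorff dimension.**

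## I. INTRODUCTION

Dudani [1] suggested that close neighbors should count for more than distant ones in a nearest neighbor vote. Bailey and Jain [2] replied that, for fixed $k$ and an infinite sample, no weighting improves on the majority rule. Weighting can help at finite sample sizes [3], and under smoothness conditions it improves the constant in the rate of convergence [4]. We ask whether it enlarges what can be learned when $k$ is free to grow and the patterns lie in any separable metric space.

The argument in [2] requires the neighbors to have, in the limit, the class probabilities of the test pattern. Euclidean space presents no difficulty, and there the majority rule with $k\to\infty$ and $k/n\to0$ is universally consistent [5]. In other spaces, small balls may be dominated by atypical patterns, and both this rule [6] and the moving window rule [7] can fail. Completing work of Preiss and of Cérou and Guyader, Pestov [8] proved that the rule with prescribed $k$ is universally consistent in a complete separable space exactly when the space is sigma-finite dimensional in the sense of Nagata. It fails, for example, in the Heisenberg group. Conditions under which given weights are consistent appear in [5] and [9]. These results do not determine when suitable distance weights exist, or how well the best of them can do.

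We answer both questions, and in each case a majority rule is optimal. Section II describes the rule. Section III computes the minimax limiting excess error, over labelings, of the rules satisfying the analogs of $k\to\infty$ and $k/n\to0$. Section IV drops these two conditions and shows that one rule, with no tuning parameter, is consistent for all labelings whenever any weighted rule is. Section V identifies the complete separable spaces in which this holds for every distribution.

Weights are required throughout to be nonincreasing in distance, as Dudani's are. This restriction, which is not made in [2], cannot be dropped here. Other learning rules are universally consistent in every separable metric space [10], and one of them is a vote with nonnegative weights [11].

## II. CHOICE OF $k$ BY BALANCING

Let $X_0$ be the test pattern and $X_1,\dots,X_n$ the training patterns. For $\lambda>0$, the *balanced majority rule* $M_\lambda$ proceeds as follows.

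1) Each pattern $X_i$, $0\le i\le n$, ranks the other $n$ patterns by distance. Equal distances are ordered by independent uniform variables $U_{ij}$.

2) Given integers $k_0,\dots,k_n$ in $[\sqrt n,n]$, put $w_{ij}=1/k_i$ if $X_j$ is among the $k_i$ nearest neighbors of $X_i$, and $w_{ij}=0$ otherwise. The *load* on $X_j$ is $L_j=\sum_i w_{ij}$. The loads have average one, and their *imbalance* is
$$I=\frac1{n+1}\sum_{j=0}^n (L_j-1)_+ .$$

3) Choose $k_0,\dots,k_n$ uniformly at random among the minimizers of the cost
$$I+\frac{\lambda}{n+1}\sum_{i=0}^n\frac{k_i}{n}. \tag{1}$$

4) Assign $X_0$ to a most frequent class among its $k_0$ nearest neighbors.

Only the last step uses labels. Patterns with large loads are known as hubs [12], and $I$ is a form of the Robin Hood index used to measure hubness [13]. Stone's condition [5] and the selection densities of [9] concern the expected loads of a given rule. A different choice of $k$ from unlabeled data, based on density estimation, is studied in [14].

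Step 3) can be replaced by a linear program. Give each $k_i$ a probability distribution, and replace $L_j$ and $k_i$ in (1) by their means. Take the optimal distributions of least Euclidean norm, and draw the $k_i$ independently. Then $\operatorname{Var}L_j\le n^{-1/2}EL_j$, so the expected cost exceeds the minimum of (1) by at most $n^{-1/4}$. Our proofs apply equally to this version, since they use only the range of the $k_i$, the symmetry among the patterns, and the limiting expected cost.

## III. ASYMPTOTIC PERFORMANCE OF WEIGHTED AND MAJORITY RULES

Let $(\Omega,\rho)$ be a separable metric space. The pairs $(X_i,Y_i)$ are independent and identically distributed, $X_i$ has Borel distribution $\mu$, and $Y_i\in\{1,\dots,c\}$ with $c\ge2$. A *labeling* is any Borel choice of the class probabilities $\eta_j(x)=P(Y=j\mid X=x)$. Write $(X_{(i)},Y_{(i)})$ for the $i$th neighbor of $X_0$, ranked as in step 1).

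A *weighted rule* $T$ chooses weights
$$t_1\ge t_2\ge\dots\ge t_n\ge0,\qquad \sum_i t_i=1,$$
and selects a class $\hat Y$ maximizing $\tau_j=\sum_i t_i1\{Y_{(i)}=j\}$. The weights and the resolution of ties among classes may depend measurably on $X_0$, the whole labeled training set, and auxiliary randomization. The rule may even be designed with knowledge of $\mu$ and $\eta$. This class includes Dudani's rule, the nonnegative optimal weights of [4], kernel rules with positive nonincreasing kernels, and all three tie-breaking procedures of [2].

The excess of the probability of error over the Bayes error is
$$R_n(T)=E\Delta,\qquad \Delta=\max_j\eta_j(X_0)-\eta_{\hat Y}(X_0).$$
The rule is *consistent* if $R_n(T)\to0$. It is *regular* under $(\mu,\eta)$ if $t_1\to0$ and $\sum_{i>\varepsilon n}t_i\to0$ in probability for every $\varepsilon>0$. For a majority rule, this means $k\to\infty$ and $k/n\to0$ in probability.

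Let $B(x,r)$ be the closed ball. The support of $\mu$ has measure one. For $x$ in the support and bounded Borel $f$, put
$$Df(x)=\limsup_{r\downarrow0}\frac1{\mu(B(x,r))}\int_{B(x,r)}f\,d\mu .$$
Thus $D1_E$ is the upper density of the set $E$. Define the *purity* $\theta:\Omega\to[0,1]$ as the largest measurable function, up to null sets, such that
$$D1_E\ge\theta\quad\text{almost everywhere on }E,\text{ for every Borel set }E.$$
It exists as the essential infimum of the functions $h_E$ equal to $D1_E$ on $E$ and to one elsewhere. Finally, let
$$\psi(u)=\min\Big\{1,\frac{1-u}{u}\Big\},\qquad H(\mu)=\int\psi(\theta)\,d\mu,$$
with $\psi(0)=1$.

*Theorem 1:* Let $\mu$ be any distribution on a separable metric space.

a) There is a sequence $\lambda_n\to\infty$, depending only on $\mu$, such that under every labeling $M_{\lambda_n}$ is regular and
$$\limsup_n R_n(M_{\lambda_n})\le H(\mu).$$

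b) For every $\varepsilon>0$ there is a labeling under which every regular weighted rule $T$ satisfies
$$\liminf_n R_n(T)\ge H(\mu)-\varepsilon.$$

Thus $H(\mu)$ is the minimax limiting excess error of regular weighted rules, and a majority rule attains it.

The proof uses four lemmas. It is convenient to index neighborhoods by their mass, so put
$$Q(x,y,u)=\mu\{z:\rho(x,z)<\rho(x,y)\}+u\,\mu\{z:\rho(x,z)=\rho(x,y)\}$$
and $Q_{ij}=Q(X_i,X_j,U_{ij})$. Given $X_i$, the variables $Q_{ij}$, $j\ne i$, are independent and uniform on $[0,1]$. Almost surely, their order is the order of the neighbors. With $X\sim\mu$ and an independent uniform $U$, define
$$A_sf(x)=s^{-1}E\big[f(X)1\{Q(x,X,U)\le s\}\big],\qquad 0<s\le1.$$
This is Borel in $x$ and continuous in $s$. On the support,
$$Df(x)=\limsup_{s\downarrow0}A_sf(x). \tag{2}$$
Indeed, at an atom both sides equal $f(x)$. At any other point, the average over $B(x,r)$ is $A_sf(x)$ with $s=\mu(B(x,r))$, which tends to zero with $r$. Conversely, $A_sf(x)$ is a convex combination of the averages over an open and a closed ball whose common radius tends to zero with $s$. An open-ball average is a limit of closed-ball averages, so (2) follows.

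*Lemma 1:*

a) If $f\ge0$ is bounded and Borel, then $Df\ge\theta f$ almost everywhere.

b) Given $\varepsilon>0$ and finitely many real Borel functions, there is a closed subset $K$ of the support, with $\mu(K)>1-\varepsilon$, such that their restrictions to $K$ are continuous and $D1_K\le\theta$ on $K$.

c) Suppose $\theta<1$ on a set of positive measure. Then there are $\gamma\in(0,1/2]$, $\delta\in(0,1)$, and a closed subset $F$ of the support with $\mu(F)>0$, such that
$$A_s1_F(x)\le1-\gamma,\qquad \mu(B\setminus F)\ge\gamma\mu(B) \tag{3}$$
for all $x\in F$, all $s<\delta$, and all open or closed balls $B$ about $x$ of positive radius less than $\delta$. These inequalities persist when $F$ is replaced by a Borel subset.

*Proof:* For a), apply the definition of $\theta$ to $E=\{f>q\}$. This gives $Df\ge q\theta$ almost everywhere on $E$, for each rational $q>0$.

For b), an essential infimum is attained along a countable subfamily, so we may take $\theta=\inf_m h_{E_m}$. Lusin's theorem gives $K$ on which the given functions and all the $1_{E_m}$ have continuous restrictions. If $x\in K\cap E_m$, then $K\cap B(x,r)\subset E_m$ for small $r$. Hence $D1_K\le h_{E_m}$ on $K$ for every $m$.

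For c), some Borel set $E$ has $D1_E<1$ on a subset of $E$ of positive measure. By (2) and countable additivity, there are $\gamma$ and $\delta$ for which the inequalities (3), with $E$ in place of $F$, hold on a subset of $E$ of positive measure. Take $F$ closed inside that subset. ∎

*Lemma 2:* Let $\kappa=\kappa_n\in\{1,\dots,n\}$ be any random index with $\kappa\to\infty$ and $\kappa/n\to0$ in probability. Let $g(x,y)$ be Borel with $|g|\le1$, and put $\bar g(x)=\sum_j\eta_j(x)g(x,j)$. Then, in probability, $\rho(X_0,X_{(\kappa)})\to0$ and
$$\Big(\frac1\kappa\sum_{i\le\kappa}g(X_{(i)},Y_{(i)})-D\bar g(X_0)\Big)_+\to0.$$

*Proof:* Let $Q_{(1)}<\dots<Q_{(n)}$ be the ordered values of $Q_{0j}$, and put $Q_{(n+1)}=1$. Condition on $X_0=x$ and $Q_{(k+1)}=s$. The first $k$ neighbors, taken in random order, are then independent with the law of $(X,Y)$ given $Q(x,X,U)\le s$. Hoeffding's inequality gives
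$$P\Big\{\max_{\ell\le k\le n}\Big|\frac1k\sum_{i\le k}g(X_{(i)},Y_{(i)})-A_{Q_{(k+1)}}\bar g(X_0)\Big|>\varepsilon\Big\}\le\sum_{k\ge\ell}2e^{-k\varepsilon^2/2}.$$
The right side does not depend on $n$ and tends to zero as $\ell\to\infty$. Since $\kappa/n\to0$, we also have $Q_{(\kappa+1)}\to0$ in probability. The second assertion follows from (2).

For the first assertion, $\rho(X_0,X_{(\kappa)})>r$ implies $Q_{(\kappa)}\ge\mu(B(X_0,r))$, and this mass is positive almost surely. ∎

The next lemma is the central step. The purity supplies good radii separately for each Borel set, whereas the rule must choose its neighborhoods without knowing the set. We reverse the order of these choices with Fan's minimax theorem [15]. If $\mathcal X$ is a compact convex subset of a Hausdorff topological vector space, $\mathcal Y$ is convex, and a real function $G$ is affine in each variable and lower semicontinuous on $\mathcal X$, then
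$$\min_{\mathcal X}\sup_{\mathcal Y}G=\sup_{\mathcal Y}\min_{\mathcal X}G. \tag{4}$$

*Lemma 3:* Let $C_n(\lambda)$ be the expected minimum of (1). For every fixed $\lambda$,
$$\limsup_n C_n(\lambda)\le\int(1-\theta)\,d\mu.$$

*Proof:* Fix $\varepsilon\in(0,1)$. A *strategy* $\pi$ is a family of Borel functions $\pi_s\ge0$, indexed by the rationals in $(0,\varepsilon)$, with $\sum_s\pi_s=1$ and only finitely many $\pi_s$ nonzero. Its population load is the bounded function
$$\ell_\pi(y)=\sum_s s^{-1}E\big[\pi_s(X)1\{Q(X,y,U)\le s\}\big].$$
By Fubini's theorem, $\int\phi\,\ell_\pi\,d\mu=\int\sum_s\pi_sA_s\phi\,d\mu$. In particular, $\int\ell_\pi\,d\mu=1$.

On the weakly compact set $\{\phi\in L^2(\mu):0\le\phi\le1\}$, put
$$G(\phi,\pi)=\int(\phi\,\ell_\pi+1-\phi)\,d\mu .$$
For fixed $\phi$, choose at each $x$ the value of $s$ maximizing $A_s\phi(x)$ among the first $m$ rationals in $(0,\varepsilon)$, and let $m\to\infty$. By (2) and Lemma 1a),
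$$\sup_\pi G(\phi,\pi)\ge\int(D\phi+1-\phi)\,d\mu\ge\int(\theta\phi+1-\phi)\,d\mu\ge\int\theta\,d\mu.$$
For fixed $\pi$,
$$\min_\phi G(\phi,\pi)=\int\min(\ell_\pi,1)\,d\mu=1-\int(\ell_\pi-1)_+\,d\mu.$$
Therefore (4) gives one strategy with
$$\int(\ell_\pi-1)_+\,d\mu\le\int(1-\theta)\,d\mu+\varepsilon. \tag{5}$$

We now apply this strategy to the sample. Draw the $s_i$ independently, with probabilities $\pi_s(X_i)$, and put $k_i=\lfloor ns_i\rfloor$. For large $n$ these integers lie in $[\sqrt n,\varepsilon n]$. Let
$$\tilde w_{ij}=\frac{1\{Q_{ij}\le s_i\}}{ns_i},\qquad b_i=\#\{j\ne i:Q_{ij}\le s_i\}.$$
Both $w_{i\cdot}$ and $\tilde w_{i\cdot}$ are supported on initial segments of the same ranking, so
$$\sum_{j\ne i}|w_{ij}-\tilde w_{ij}|\le\frac{1+|b_i-k_i|}{ns_i}.$$
Given $s_i$, the count $b_i$ is binomial with parameters $n$ and $s_i$. The right side thus has mean $O(n^{-1/2})$.

Given $X_j$, the sum $\sum_{i\ne j}\tilde w_{ij}$ is the average of $n$ independent bounded variables with mean $\ell_\pi(X_j)$. It follows that
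$$E\,\frac1{n+1}\sum_j|L_j-\ell_\pi(X_j)|=O(n^{-1/2}).$$
By (5), $\limsup_n C_n(\lambda)\le\int(1-\theta)\,d\mu+\varepsilon+\lambda\varepsilon$. Let $\varepsilon\to0$. ∎

*Lemma 4:* Suppose the $k_i\ge\sqrt n$ are chosen from the unlabeled patterns by a procedure symmetric in all $n+1$ of them, and that
$$Ek_0/n\to0,\qquad \limsup_n EI\le\int(1-\theta)\,d\mu .$$
Then the majority vote of the $k_0$ nearest neighbors has $\limsup_n R_n\le H(\mu)$ under every labeling.

*Proof:* Take $K$ from Lemma 1b), with every $\eta_j$ continuous on $K$. Let $V$ be the fraction of the $k_0$ voters lying in $K$. By symmetry,
$$E(1-V)=E\,\frac1{n+1}\sum_jL_j1\{X_j\notin K\}\le EI+\varepsilon .$$
Hence $\liminf_n EV\ge E\theta(X_0)-\varepsilon$. On the other hand, $D1_K\le\theta$ on $K$, so Lemma 2 with $g=1_K$ gives $\limsup_n E(V-\theta(X_0))_+\le\varepsilon$. Together these bounds yield
$$\limsup_n E(\theta(X_0)-V)_+\le2\varepsilon. \tag{6}$$

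Next apply Lemma 2 to $g=\pm(1\{y=j\}-\eta_j(x))$, for which $\bar g=0$. It shows that $\tau_j$ differs from the average of $\eta_j$ over the voters by $o_P(1)$. The voters approach $X_0$, so on the event $X_0\in K$,
$$\tau_j=V\eta_j(X_0)+e_j+o_P(1),\qquad 0\le e_j\le1-V.$$
The selected class has at least as many votes as a Bayes class. Thus $V\Delta\le1-V+o_P(1)$, or
$$V\le(1+\Delta)^{-1}+o_P(1).$$
The function $\psi$ is nonincreasing and 4-Lipschitz, and $\psi((1+\Delta)^{-1})=\Delta$. Consequently, on the same event,
$$\Delta\le\psi(\theta(X_0))+4(\theta(X_0)-V)_++o_P(1).$$
Since $\Delta\le1$, (6) gives $\limsup_n R_n\le H(\mu)+9\varepsilon$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 1:* By Lemma 3 and a diagonal argument, there are integers $\lambda_n\le n$ with $\lambda_n\to\infty$ and $\limsup_n C_n(\lambda_n)\le\int(1-\theta)\,d\mu$. By symmetry,
$$C_n(\lambda)=EI+\lambda\,Ek_0/n. \tag{7}$$
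The hypotheses of Lemma 4 therefore hold for $M_{\lambda_n}$, which proves a).

For b), let $0<\varepsilon<1$ and take $K$ from Lemma 1b), with $\theta$ continuous on $K$. Put
$$f=(1-\varepsilon)\psi(\theta)\ \text{ on }K,\qquad f=-1\ \text{ off }K,$$
and let $\eta_1=(1+f)/2$ and $\eta_2=(1-f)/2$. If $x\in K$ and $\theta(x)<1$, then class 1 is the Bayes class at $x$. Continuity on $K$ nevertheless gives
$$Df(x)\le(1+f(x))\theta(x)-1<0. \tag{8}$$

Let $T$ be regular. Put $a_k=k(t_k-t_{k+1})$, with $t_{n+1}=0$. These numbers are nonnegative and sum to one, and $t_i=\sum_{k\ge i}a_k/k$. Given the data and the weights, draw an index $\kappa$ with probabilities $a_k$. We have
$$\sum_{k\le\ell}a_k\le\ell t_1,\qquad \sum_{k>2\delta n}a_k\le2\sum_{i>\delta n}t_i ,$$
so $\kappa\to\infty$ and $\kappa/n\to0$ in probability.

Let $g(x,y)=1\{y=1\}-1\{y=2\}$, so that $\bar g=f$. The lead $\tau_1-\tau_2$ is the conditional mean, over $\kappa$, of the average of $g$ on the first $\kappa$ neighbors. Lemma 2 and Jensen's inequality give
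$$E\big(\tau_1-\tau_2-Df(X_0)\big)_+\to0 .$$
By (8), on the event that $X_0\in K$ and $\theta(X_0)<1$, the rule selects class 2 with probability tending to one. Its loss is then $f(X_0)$. Hence
$$\liminf_n R_n(T)\ge\int_Kf\,d\mu\ge H(\mu)-2\varepsilon .$$
Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

The error bound in a) can also be reached without knowing $\mu$. Train on half of the sample, classify each remaining pattern separately, and select the $\lambda\in\{1,\dots,n\}$ making the fewest errors. Hoeffding's inequality shows that this costs $O(\sqrt{\log n/n})$ relative to the best $\lambda$. We do not claim that the resulting rule is regular.

*Example:* The purity can take any value between zero and one. The following construction adapts the idea of the counterexample of Preiss used in [6] and [8].

Take a rooted tree in which each vertex of depth $j\ge0$ has $2^{j+1}$ children, joined to it by edges of length $2^{-j-1}$. Let $\Omega$ consist of the vertices and the ends, with the path metric. Give the ends the uniform probability measure, and let $m_j$ be the mass of the ends below a vertex of depth $j$. Put an atom of mass $bm_{j+1}$ at each such vertex, where $b>0$. The atoms have total mass $b$, and $\mu$ is obtained by normalizing.

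A ball about an end with radius in $[2^{-j},2^{-j+1})$ contains ends of mass $m_{j+1}$ and atoms of mass at least $bm_{j+1}$. At radius $2^{-j}$ the atoms have mass $(b+o(1))m_{j+1}$. Martingale convergence on the ends then gives $\theta=1/(1+b)$ almost everywhere on them. At the atoms $\theta=1$, so $H(\mu)=\min(1,b)/(1+b)$.

## IV. CONSISTENCY OF A WEIGHTED RULE

We now allow all weighted rules, regular or not, and fix $\lambda=1$.

*Theorem 2:* For a distribution $\mu$ on a separable metric space, the following are equivalent.

i) For each labeling, some weighted rule is consistent.

ii) Every Borel set has upper density one at almost all of its points, that is, $\theta=1$ almost everywhere.

iii) The rule $M_1$ is consistent for every labeling.

If they fail, there are a labeling and a constant $a>0$ such that $R_n(T)\ge a$ for every weighted rule $T$ and every $n$.

*Proof:* Under ii), Lemma 3 and (7) give $EI\to0$ and $Ek_0/n\to0$ for $M_1$. Since $H(\mu)=0$, Lemma 4 gives iii). Clearly iii) implies i). It remains to prove the last assertion when ii) fails.

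Take $F$, $\gamma$, and $\delta$ from Lemma 1c). By (3), $F$ contains no atom, so it can be shrunk until $0<\mu(F)\le\delta/2$. For $s\ge\delta$ we then have $A_s1_F\le\mu(F)/s\le1/2$. Thus $A_s1_F\le1-\gamma$ on $F$ for all $s\in(0,1]$.

Put $\eta_1=\frac12(1+\gamma)1_F$ and $\eta_2=1-\eta_1$, and condition on $X_0=x\in F$. With $p=(1-\gamma^2)/2$, every $s\in[0,1]$ satisfies
$$P(Y_i=1,\ Q_{0i}\le s)\le ps,\qquad P(Y_i=2,\ Q_{0i}\le s)\ge(1-p)s. \tag{9}$$

Encode each training pattern by $W_i=Q_{0i}$ if $Y_i=1$, and by $W_i=2-Q_{0i}$ if $Y_i=2$. For $s<1$, the lead of class 1 among the patterns with $Q_{0i}\le s$ is
$$S(s)=\sum_i\big(1\{W_i\le s\}-1\{W_i\ge2-s\}\big).$$
This is nonincreasing in each $W_i$.

Define $W_i'$ and $S'$ in the same way for a sample in which class 1 has probability $p$ independently of $Q_{0i}$. By (9), $W_i$ is stochastically larger than $W_i'$. Couple the samples so that $W_i\ge W_i'$ for all $i$. Then $S\le S'$.

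The successive values of $S'$ form a simple random walk with upward probability $p<1/2$. With probability at least $1-2p=\gamma^2$, it is strictly negative from its first step onward. Suppose this occurs. If $S$ steps upward at $s=W_i$, then $W_i'\le s$, so $S'$ has already taken a step and $S(s)\le S'(s)<0$. Thus $S$ is negative after every upward step, and therefore after every step.

On this event, class 2 has a strict majority among the first $k$ neighbors for every $k$. Every weighted vote is a convex combination of these votes, with the coefficients $a_k$ above. Every weighted rule therefore selects class 2 and loses $\gamma$. This gives $R_n(T)\ge\gamma^3\mu(F)$. ∎

Condition ii) can fail even for a Gaussian distribution on Hilbert space. Preiss [16] constructed one with a set of measure less than one whose density is one almost everywhere, and the complement of that set violates ii). In the other direction, standard density arguments give broad sufficient conditions.

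*Corollary:* Let $\Omega$ be separable. The rule $M_1$ is consistent for every labeling if either

a) the ball averages of each Borel indicator converge to it in $\mu$-measure as the radius tends to zero, or

b) $\Omega$ is a countable union of sets of finite Hausdorff dimension.

*Proof:* Under a), the averages converge almost everywhere along a subsequence of radii, which gives ii).

For b), let $N$ be the set of points of the support where $\mu(B(x,5r))/\mu(B(x,r))\to\infty$ as $r\downarrow0$. For every $d>0$, iteration shows that $N$ is contained in the union over $m$ of
$$N_{d,m}=\{x:\mu(B(x,r))\le r^d\text{ for all }r<1/m\}.$$
A set of diameter $r<1/m$ meeting $N_{d,m}$ has outer $\mu$-measure at most $r^d$. Hence any set of zero $d$-dimensional Hausdorff measure meets $N_{d,m}$ in a $\mu$-null set. It follows that $\mu(N)=0$.

Suppose ii) fails, and take $F$ as in (3). Shrink $F$, keeping it closed and of positive measure, so that for one constant $C$ each of its points has arbitrarily small radii with $\mu(B(x,5r))\le C\mu(B(x,r))$.

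For $\varepsilon<\delta$, the Vitali covering lemma selects countably many disjoint such balls $B_j$, of radii less than $\varepsilon$, whose fivefold enlargements cover $F$. Writing $F^\varepsilon$ for the open $\varepsilon$-neighborhood of $F$, we obtain
$$\mu(F)\le C\sum_j\mu(B_j)\le\frac C\gamma\,\mu(F^\varepsilon\setminus F).$$
The right side tends to zero with $\varepsilon$, a contradiction. ∎

Neither condition suffices for the majority rule with prescribed $k$. The Heisenberg group with the Korányi metric satisfies both for every $\mu$, yet that rule is not universally consistent there [8].

## V. SPACES THAT ADMIT A UNIVERSALLY CONSISTENT WEIGHTED RULE

A rule is *universally consistent* if it is consistent for every $\mu$ and every labeling. The next theorem describes the spaces admitting such a weighted rule without reference to a measure. Equivalences between density theorems and coverings of small overlap go back to de Possel (see [17]), and related questions about small balls are surveyed in [18].

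*Theorem 3:* For a complete separable metric space $\Omega$, the following are equivalent.

i) Some weighted rule is universally consistent.

ii) The rule $M_1$ is universally consistent.

iii) For all nonempty compact sets $K\subset L\subset\Omega$ and every $\varepsilon>0$, there are finitely many open balls $B_j$, centered in $K$ and of radii less than $\varepsilon$, and numbers $c_j>0$ such that
$$\sum_jc_j1_{B_j}\ge1\ \text{ on }K,\qquad \sum_jc_j1_{B_j}\le1+\varepsilon\ \text{ on }L.$$

*Proof:* By Theorem 2, each of i) and ii) is equivalent to $\theta=1$ almost everywhere for every $\mu$. Assume this first.

Let $\alpha$ and $\beta$ be probability measures on $K$ and $L$, respectively. Put $\mu=(\alpha+\beta)/2$, and let $f$ be the density of $(1+\varepsilon)\alpha-\beta$ with respect to $\mu$. It is bounded, is at least $-2$, is nonpositive off $K$, and has integral $\varepsilon$. Lemma 1a), applied to $f+2$, gives $Df\ge f$ almost everywhere. Hence some closed ball centered in $K$, of radius less than $\varepsilon$, has positive mass under $(1+\varepsilon)\alpha-\beta$. After a slight increase of the radius,
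$$(1+\varepsilon)\alpha(B)-\beta(\bar B)>0, \tag{10}$$
where $B$ and $\bar B$ are the open and closed balls with the same center and radius.

The left side of (10) is affine and lower semicontinuous on the weakly compact set of pairs $(\alpha,\beta)$. Its supremum over the permitted balls is lower semicontinuous and everywhere positive, so it has a positive minimum. By (4), one finite convex combination of these functions is positive for all $(\alpha,\beta)$. Taking point masses gives
$$(1+\varepsilon)\sum_jc_j1_{B_j}(x)>\sum_jc_j1_{\bar B_j}(y),\qquad x\in K,\ y\in L.$$
Dividing the $c_j$ by the positive number $\min_K\sum_jc_j1_{B_j}$ proves iii).

Conversely, assume iii), and suppose that some $\mu$ has $\theta<1$ on a set of positive measure. Since $\Omega$ is complete and separable, the set in Lemma 1c) may be taken compact. Call it $K$.

We first construct $L$. Put $r_i=2^{-i-1}\delta$ for $i\ge0$, and let $m_i$ be the infimum of the masses of the open balls of radius $r_{i+1}$ centered in $K$. It is positive because $K$ is a compact subset of the support. Choose compact sets $L_i\subset K^{r_i}$ with $\mu(K^{r_i}\setminus L_i)\le\gamma m_i/2$. Since $r_i\to0$, the set $L=K\cup\bigcup_iL_i$ is compact.

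An open ball $B$ centered in $K$ with radius in $(r_{i+1},r_i]$ has $\mu(B\setminus L)\le\gamma\mu(B)/2$. By (3), it also has $\mu((B\cap L)\setminus K)\ge\gamma\mu(B)/2$. Applying iii) with $\varepsilon<r_0$ yields
$$\frac\gamma2\,\mu(K)\le\frac\gamma2\sum_jc_j\mu(B_j)\le\sum_jc_j\mu((B_j\cap L)\setminus K)\le(1+\varepsilon)\mu(K^\varepsilon\setminus K).$$
The last term tends to zero with $\varepsilon$, which contradicts $\mu(K)>0$. ∎

By [8] and the corollary, condition iii) is strictly weaker than sigma-finite Nagata dimension.

## VI. CONCLUSION

In a separable metric space, nonnegative weights that do not increase with distance never enlarge the set of pattern distributions under which all labelings can be learned. One majority rule succeeds under all of these distributions. Under the remaining ones, no regular weighted rule has a worst-case limiting excess error below $H(\mu)$, and a suitably tuned majority rule attains this value. The gain over the classical rule comes from choosing $k$ separately for each test pattern. These conclusions concern limiting error in the worst case over labelings. Weighting may still help for a particular labeling or at a finite sample size.
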